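# Bounded Multipliers in Convex Stochastic Duality: The Exact Cost of Biting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evstigneev and Flåm obtained Lagrange multipliers in $L_1$ for a stochastic Gale model by regularizing it and applying the biting lemma. We determine how far one can go beyond $L_1$, uniformly in the horizon, when outputs and the oscillation of one-period utilities are at most $1$ and the Slater margin is $\delta$. If the multipliers must be bounded by $R$, the worst duality gap per period is asymptotic to $\log R/(4\delta|\log(1-\delta)|R)$. For $\delta\le1/2$ and a small prescribed gap, the Evstigneev–Flåm regularization gives the least possible worst-case sup norm, up to an absolute factor. When the shocks form a finite irreducible Markov chain, we find exactly which moments of the multipliers are uniformly bounded.

*Keywords:* stochastic Lagrange multipliers, biting lemma, duality gap, penalization, higher integrability, Gale's model

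*Mathematics Subject Classification:* 90C15, 90C46, 91B62

## 1. Introduction

This paper concerns the size of the Lagrange multipliers, or prices, attached to almost sure resource constraints in concave multistage optimization. Integrable prices are known to exist under mild hypotheses. We ask how much accuracy is lost if prices must be bounded, and when exact prices have moments of order greater than one. In both questions we seek bounds that do not deteriorate with the horizon $T$.

Existence in $L_1$ is usually derived from the Yosida–Hewitt decomposition; see Rockafellar and Wets [8], Arkin and Evstigneev [1] and, for a recent general treatment, Pennanen and Perkkiö [7]. Evstigneev and Flåm [3] found another route for a stochastic version of Gale's model [4]. They keep outputs above a fraction $\epsilon$ of those of a strictly feasible program, and then let $\epsilon\to0$, biting off small events on which the prices concentrate. For bounded utilities and Slater margin $\delta$, the second step of their proof bounds the regularized prices by a multiple of $T/(\epsilon\delta)$.

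Bounds of this kind matter in computation. Guigues, Shapiro and Cheng [5, Lemma 4.1] confine the dual variables of a given linear program to a box. Zhang and Sun [10, Assumption 2] assume that a penalty is exact, and Zhang and Jaillet [9] obtain their feasibility guarantee by assuming a bounded multiplier. We know of no earlier sharp, horizon-free estimate of the error made when such a bound fails.

We consider models with bounded outputs and utilities. Restricting prices to size $R$ then costs, in the worst case, a gap per period of order $R^{-1}\log R$, and we find the leading constant. The factor $T$ in the estimate above can be replaced by $\min\{T,\delta^{-1}\log(1/\epsilon)\}$. With this improvement, no method beats the regularization of [3] by more than an absolute factor in the worst case. For finite Markov shocks, $L_1$ improves to weak $L_q$ with an explicit $q>1$, and this exponent is sharp whenever it is finite.

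The proofs begin by comparing a nearly optimal program with a strictly feasible one. This is a classical way to bound expected prices in turnpike theory [4], [1], and we use it conditionally. It shows that a high price is forgotten after logarithmically many periods. A bite, which in [3] lasts until the horizon, can therefore be made temporary. Averaging temporary bites over their thresholds gives the exact constant. The power tails come from a random linear recursion, a mechanism familiar from Kesten [6] and, in economics, from Beare and Toda [2]. Here the recursion is not given in advance, and the exponent is extremal over all models.

Section 2 contains the model and the theorems. Upper bounds are proved in Section 3 and lower bounds in Section 4. Section 5 treats more general objective functionals.

## 2. The problem and the results

We use the model of [3]. Fix a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$ on $(\Omega,\mathcal F,P)$. Write $E_t=E(\cdot\,|\,\mathcal F_t)$ and $E[f;\Gamma]=Ef\chi_\Gamma$. For $a\in\mathbb R^d$ put $|a|=\sum|a^i|$, and let $e=(1,\dots,1)$. Let $\mathcal X_t$ be the cone of nonnegative, essentially bounded, $\mathcal F_t$-measurable vectors. Inequalities are understood almost surely in each coordinate.

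A *model* consists of an initial stock $y_0\in\mathcal X_0$, convex sets $Z_t\subseteq\mathcal X_{t-1}\times\mathcal X_t$ of input-output pairs, and concave functionals $F_t:Z_t\to\mathbb R$, $t=1,\dots,T$. A *program* is a sequence $z=\{(x_{t-1},y_t)\}_{t=1}^T$ with $(x_{t-1},y_t)\in Z_t$. It is *feasible* if $y_t\ge x_t$ for $0\le t<T$.

**(P)** Maximize $F(z)=\sum_{t=1}^TF_t(x_{t-1},y_t)$ over feasible programs.

Let $V$ be the supremum in (P). Fix $\delta\in(0,1)$ and put
$$\beta=1-\delta,\qquad \gamma=\log(1/\beta).$$
The class $\mathcal M(\delta)$ consists of all models, with any $T$, $d$ and filtration, that satisfy the following conditions.

**(A.1)** $(0,0)\in Z_t$.

**(A.2)** $\chi_\Gamma v'+(1-\chi_\Gamma)v\in Z_t$ for $v,v'\in Z_t$ and $\Gamma\in\mathcal F_{t-1}$.

**(A.3)** Some program $z^\circ$ has $y_t^\circ\ge x_t^\circ+\delta e$ for $0\le t<T$, where $y_0^\circ=y_0$.

**(B.1)** $y_0\le e$, and $y\le e$ for all $(x,y)\in Z_t$.

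**(B.2)** $|F_t(v)-F_t(\chi_\Gamma v'+(1-\chi_\Gamma)v)|\le P(\Gamma)$ for $v,v',\Gamma$ as in (A.2).

The first three conditions are those of [3]. Condition (B.2) quantifies hypothesis (A.4) of [3], which asks only that the left side tend to zero with $P(\Gamma)$. It holds for an expected utility whose integrand has oscillation at most $1$ at each $\omega$. For bounded outputs and utilities, (B.1) and (B.2) amount to a choice of units. Taking $\Gamma=\Omega$ shows that $F$ has oscillation at most $T$, so $V$ is finite.

A *price system* is a sequence $p=(p_0,\dots,p_{T-1})$ of nonnegative, integrable, adapted vectors. We set $p_T=0$, $\|p\|=\max_t\operatorname{ess\,sup}|p_t|$, and
$$L(z,p)=F(z)+\sum_{t=0}^{T-1}Ep_t(y_t-x_t),\qquad F^*(p)=\sup_zL(z,p),$$
where $z$ ranges over all programs. Always $F^*(p)\ge V$. We call $p$ a *multiplier* if $F^*(p)=V$.

For $0\le\epsilon<1$, the regularized problem $(\mathbf P^\epsilon)$ is obtained by replacing $Z_t$ with $\{(x,y)\in Z_t:y\ge\epsilon y_t^\circ\}$. Its multipliers are defined in the same way, and $(\mathbf P^0)$ is (P). We use one result from [3]: *for every model in $\mathcal M(\delta)$, both* (P) *and $(\mathbf P^\epsilon)$ have multipliers.* This is contained in Theorem 2.1 of [3] and the first two steps of its proof.

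The gap per period caused by a price bound $R$ is
$$g(R)=\frac1T\Big(\inf_{\|p\|\le R}F^*(p)-V\Big).$$
By the minimax theorem, $Tg(R)$ is also the error in the optimal value when the constraints are replaced by the penalty $R\sum_tE\max_i(x_t^i-y_t^i)^+$.

Call a model *simple* if $d=1$, $\mathcal F_T$ is finite, and (P) can be written as a linear program.

**Theorem 2.1.** *Every model in $\mathcal M(\delta)$ satisfies*
$$g(R)\le\frac{\log R}{4\delta\gamma R}+\frac3{\delta^3R},\qquad R>1.\tag{1}$$
*The leading term is exact:*
$$\lim_{R\to\infty}\frac R{\log R}\,\sup_{\mathcal M(\delta)}g(R)=\frac1{4\delta\gamma}.$$
*The limit is the same if the supremum is restricted to simple models.*

The next theorem shows that the regularization of [3] has the optimal order in $\epsilon$, $\delta$ and $T$ simultaneously.

**Theorem 2.2.** *Let $\delta\le1/2$, $0<\epsilon\le1/400$, $T\ge2$, and $N=\min\{T,\delta^{-1}\log(1/\epsilon)\}$.*

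*(a) In every model of $\mathcal M(\delta)$ with horizon $T$, every multiplier $p$ of $(\mathbf P^\epsilon)$ satisfies*
$$F^*(p)\le V+2\epsilon T,\qquad \|p\|\le\frac{2N}{\epsilon\delta}.$$

*(b) In some simple model of $\mathcal M(\delta)$ with horizon $T$, every price system with $F^*(p)\le V+2\epsilon T$ satisfies*
$$\|p\|\ge\frac N{160\,\epsilon\delta}.$$

Now let $s_0,s_1,\dots$ be an irreducible Markov chain with finitely many states. For each cycle of positive probability, take the geometric mean of its transition probabilities. Let $\rho$ be the least of these means. When $\rho<\beta$, define $q>1$ by
$$q=\frac{\log(1/\rho)}{\log(\beta/\rho)},\qquad\text{that is,}\qquad\rho\,(\beta/\rho)^q=1.\tag{2}$$

**Theorem 2.3.** *Consider the models of $\mathcal M(\delta)$ with $\mathcal F_t=\sigma(s_0,\dots,s_t)$. There are constants $c,C>0$, depending only on $\delta$ and the transition matrix, with the following properties.*

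*(a) If $\rho<\beta$, then for every model, every multiplier, every $t$ and every $R\ge2$,*
$$P(|p_t|>R)\le CR^{-q},\qquad g(R)\le CR^{-q}\log R.$$

*(b) If $\rho<\beta$, $R\ge C$ and $T\ge C\log R$, there is a simple model with horizon $T$ in which $g(R)\ge cR^{-q}\log R$ and every multiplier satisfies*
$$\frac1T\sum_tP(|p_t|>R)\ge cR^{-q},\qquad\frac1T\sum_tE|p_t|^q\ge c\log R.$$

*(c) If $\rho\ge\beta$, each moment of $|p_t|$ is bounded uniformly over models, multipliers and dates. If $\rho>\beta$, then $\|p\|\le C$ for every multiplier.*

Thus, for $\rho<\beta$, the moments of order $r$ are uniformly bounded exactly when $r<q$. For tosses of a fair coin, second moments are uniformly bounded exactly when $\delta>1-1/\sqrt2$.

The extremal models above depend on $R$ or $\epsilon$. For moments of order above $q$, a single linear technology repeated in time is enough.

**Theorem 2.4.** *Let $s_1,s_2,\dots$ be independent with values in $\{0,1\}$ and $P(s_t=1)=\rho$, where $0<\rho\le1/2$ and $\rho<\beta$. For every $r>q$ there are time-independent linear data and constants $c>0$, $\eta>1$ with the following property. For each $T\ge2$ the data define a simple model in $\mathcal M(\delta)$, and all its multipliers satisfy $\max_tE|p_t|^r\ge c\eta^T$.*

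Finally, (A.4) of [3] can be quantified by an arbitrary modulus. Let $\varphi:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Define $\mathcal M_\varphi(\delta)$ by writing $\varphi(P(\Gamma))$ for $P(\Gamma)$ in (B.2). Multipliers still exist by [3].

**Theorem 2.5.** *Put $\ell=\log(1/\varphi(1/R))$. There are $c,C>0$, depending only on $\delta$, such that for all sufficiently large $R$,*
$$c\,\varphi(\ell/R)\le\sup_{\mathcal M_\varphi(\delta)}g(R)\le C\varphi(\ell/R).$$

## 3. Proof of the upper bounds

*1st step: a conditional inequality.* Let $0\le\epsilon<1$ and let $p$ be a multiplier of $(\mathbf P^\epsilon)$. The optimum need not be attained, so take feasible programs $z^k$ of $(\mathbf P^\epsilon)$ whose values are within $1/k$ of the supremum.

Since $\epsilon y_t^\circ\le y_t^k\le e$, we may assume that each $y_t^k$ converges weakly in $L_2$ to an $\mathcal F_t$-measurable $\bar y_t$ with $\epsilon y_t^\circ\le\bar y_t\le e$. By uniform boundedness, $Efy_t^k\to Ef\bar y_t$ for every integrable $f$. Put
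$$W_t(\lambda)=p_t(\bar y_t-\lambda y_t^\circ).$$
This is nonincreasing in $\lambda$, and
$$W_t(\epsilon)\ge0,\qquad|W_t(1)|\le|p_t|,\qquad W_0(1)=0,\qquad W_T(\lambda)=0.\tag{3}$$

Fix $t<T$, $\lambda\in[\epsilon,1]$ and $\Gamma\in\mathcal F_t$. On $\Gamma$, replace the pair $(x_t^k,y_{t+1}^k)$ by $\lambda(x_t^\circ,y_{t+1}^\circ)$. By (A.1), (A.2) and convexity, the result is a program $z'$ of $(\mathbf P^\epsilon)$. Hence $L(z',p)\le F(z^k)+1/k$, while $F(z')\ge F(z^k)-P(\Gamma)$ by (B.2).

Feasibility of $z^k$ gives
$$y_t'-x_t'\ge\chi_\Gamma(y_t^k-\lambda x_t^\circ),\qquad y_{t+1}'-x_{t+1}'\ge\chi_\Gamma(\lambda y_{t+1}^\circ-y_{t+1}^k),$$
the second inequality being needed only if $t+1<T$. At all other dates $y_s'\ge x_s'$. Let $k\to\infty$ and use $x_t^\circ\le y_t^\circ-\delta e$. We obtain
$$E\big[W_t(\lambda)+\lambda\delta|p_t|-W_{t+1}(\lambda);\Gamma\big]\le P(\Gamma).\tag{4}$$
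Since $\Gamma\in\mathcal F_t$ is arbitrary,
$$W_t(\lambda)+\lambda\delta|p_t|\le1+E_tW_{t+1}(\lambda),\qquad\epsilon\le\lambda\le1.\tag{5}$$

*2nd step: high prices are forgotten.* Take $\lambda=1$. By (3) and (5), $(1+\delta)W_t(1)\le1+E_tW_{t+1}(1)$. Backward induction gives
$$W_t(1)\le1/\delta.\tag{6}$$
Put $\xi_t=1/\delta-W_t(1)$. Then $0\le\xi_t\le|p_t|+1/\delta$ and $\xi_0=\xi_T=1/\delta$. Inequality (5) becomes $E_t\xi_{t+1}+\delta|p_t|\le\xi_t+1$. Taking expectations and summing, we get
$$\sum_tE|p_t|\le T/\delta.\tag{7}$$
The same inequality, together with the two bounds on $\xi$, gives
$$\delta|p_t|\le\xi_t+1,\qquad E_t\xi_{t+1}\le\beta\xi_t+2.\tag{8}$$
Iteration yields $E_s\xi_{s+n}\le\beta^n\xi_s+2/\delta\le\beta^n|p_s|+3/\delta$. Therefore
$$E_s|p_{s+n}|\le\delta^{-1}\beta^n|p_s|+4\delta^{-2},\qquad s+n<T.\tag{9}$$

*3rd step: proof of Theorem 2.2(a).* Since $p_ty_t^\circ\le|p_t|$, inequality (5) implies
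$$W_t(\beta\lambda)=W_t(\lambda)+\lambda\delta\,p_ty_t^\circ\le1+E_tW_{t+1}(\lambda),\qquad\epsilon\le\lambda\le1.$$
Let $m=\lceil\gamma^{-1}\log(1/\epsilon)\rceil$, so that $\beta^m\le\epsilon<\beta^{m-1}$. Starting from (6), induction on $j$ gives $W_t(\beta^j)\le j+1/\delta$ for all $t$ and all $j\le m$. Thus $W_t(\epsilon)\le m+1/\delta$. Directly from (5), we also have $W_t(\epsilon)\le T-t$.

Now apply (5) with $\lambda=\epsilon$ and recall that $W_t(\epsilon)\ge0$:
$$\epsilon\delta|p_t|\le\min\{T,\,1+m+1/\delta\}\le2N.$$
The last inequality uses $\gamma\ge\delta$ and $\log(1/\epsilon)\ge3$.

If $z$ is any program of (P), then $(1-\epsilon)z+\epsilon z^\circ$ is a program of $(\mathbf P^\epsilon)$. By concavity,
$$(1-\epsilon)L(z,p)+\epsilon L(z^\circ,p)\le V.$$
Since $L(z^\circ,p)\ge F(z^\circ)\ge V-T$, it follows that $L(z,p)\le V+\epsilon T/(1-\epsilon)\le V+2\epsilon T$.

*4th step: temporary bites and the proof of (1).* From now on $p$ is a multiplier of (P). Take any events $\Gamma_t\in\mathcal F_t$, put $\Gamma_{-1}=\emptyset$, and let $p_t'=(1-\chi_{\Gamma_t})p_t$. We claim that
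$$F^*(p')\le V+\sum_{t=0}^{T-1}P(\Gamma_t)+\sum_{t=0}^{T-1}E\big[|p_t|;\Gamma_{t-1}\setminus\Gamma_t\big].\tag{10}$$
Given a program $z$, form $z'$ by replacing each pair $(x_t,y_{t+1})$ with zero on $\Gamma_t$. Then $F(z)\le F(z')+\sum P(\Gamma_t)$ and $p_t'x_t=p_tx_t'$. Moreover, by (B.1),
$$p_t'y_t-p_ty_t'=(\chi_{\Gamma_{t-1}}-\chi_{\Gamma_t})p_ty_t\le\chi_{\Gamma_{t-1}\setminus\Gamma_t}|p_t|.$$
Together with $L(z',p)\le V$, these relations prove (10).

Let $R>1$ and $n=\lceil\gamma^{-1}\log R\rceil$, so that $\beta^n\le1/R$. For $\theta\in(0,1]$ put
$$H_s=\{\theta|p_s|>R\},\qquad\Gamma_t=\bigcup_{t-n<s\le t}H_s,\tag{11}$$
where $H_s=\emptyset$ for $s<0$. Denote the resulting price system $p'$ by $p^\theta$. We have $\sum P(\Gamma_t)\le n\sum P(H_s)$ and $\Gamma_{t-1}\setminus\Gamma_t\subseteq H_{t-n}$. Hence (9) and (10) give
$$F^*(p^\theta)\le V+\sum_sE\Big[n+\frac4{\delta^2}+\frac{|p_s|}{\delta R};\ \theta|p_s|>R\Big].$$

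The average of these price systems is
$$\tilde p_t=\int_0^1p_t^\theta\,d\theta=\frac{R\,p_t}{\max\{R,\ \max_{t-n<s\le t,\ s\ge0}|p_s|\}},$$
so $\|\tilde p\|\le R$. For each program, $L(z,\tilde p)=\int_0^1L(z,p^\theta)\,d\theta$. Consequently,
$$Tg(R)\le\Big(n+\frac4{\delta^2}\Big)\sum_sE\Big(1-\frac R{|p_s|}\Big)^++\frac1{\delta R}\sum_sE(|p_s|-R)^+.\tag{12}$$
For $a>0$ we have $1-R/a\le a/(4R)$, because $(a-2R)^2\ge0$. By (7), therefore,
$$g(R)\le\frac{n+4\delta^{-2}}{4\delta R}+\frac1{\delta^2R},$$
which implies (1).

*5th step: proof of Theorem 2.3(a) and (c).* Any path of the chain splits into cycles and a remainder with fewer transitions than there are states. A possible path of $j$ steps thus has conditional probability at least $c\rho^j$. It follows that
$$f\le C\rho^{-j}E_{t-j}f\quad\text{for every nonnegative }\mathcal F_t\text{-measurable }f.\tag{13}$$

Put $D_t=\xi_t/(\beta\xi_{t-1}+2)$. By (8), $E_{t-1}D_t\le1$. Fix $t$ and let $\Pi_j=D_tD_{t-1}\cdots D_{t-j+1}$, with $\Pi_0=1$. Then $E_{t-j}\Pi_j\le1$. Hence $E\Pi_j\le1$ and, by (13), $\Pi_j\le C\rho^{-j}$. Solving the recursion $\xi_t=D_t(\beta\xi_{t-1}+2)$ gives
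$$\xi_t=2\sum_{j=1}^t\beta^{j-1}\Pi_j+\delta^{-1}\beta^t\Pi_t,$$
and so, by (8),
$$|p_t|\le C\sum_{j=0}^t\beta^j\Pi_j.\tag{14}$$

Suppose that $\rho<\beta$. For any $m\ge0$, the terms of (14) with $j\le m$ contribute at most $C_1(\beta/\rho)^m$. The remaining terms have total expectation at most $C_2\beta^m$. For $R\ge C_1$, choose the largest $m$ with $C_1(\beta/\rho)^m\le R$. Since $\beta=(\beta/\rho)^{1-q}$, we get
$$E(|p_t|-R)^+\le CR^{1-q}.\tag{15}$$
As $E|p_t|\le C$ by (14), this extends to all $R\ge1$ with a larger constant.

The tail bound in (a) follows from (15) at level $R/2$ and Markov's inequality. The bound on $g(R)$ follows from (12), (15) and the inequality $(1-R/a)^+\le(a-R)^+/R$.

If $\rho>\beta$, the right side of (14) is bounded by a constant. If $\rho=\beta$, then (13) holds with any $\rho'<\beta$ in place of $\rho$, and the corresponding exponent (2) tends to infinity as $\rho'\uparrow\beta$. This proves (c). ∎

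## 4. Proof of the lower bounds

*1st step: a family of models.* In the models below, a rare opportunity turns a very small stock into a long stream of utility. Providing for it in advance exactly breaks even. A bounded price lets the stock be bought too cheaply after the opportunity has appeared.

Fix integers $k,n\ge1$ and numbers $\pi\in(0,1)$, $\sigma\in(\delta,1]$. Let $(J_t)_{t\ge0}$ be an adapted process with values in $\{-1,0,\dots,k+n-1\}$ such that:

- $J_0\le0$, and $J_t=j\ge1$ implies $J_{t-1}=j-1$;
- $P(J_{t+k}=k\mid\mathcal F_t)=\pi$ on $\{J_t=0\}$;
- $J_t=k$ implies $J_{t+i}=k+i$ for $0\le i<n$.

We call $J_t$ the age of the current *trial*; the value $-1$ means that no trial is alive. A trial *succeeds* if it reaches age $k$.

Put $w=\pi n$. Define $a_0=1$, $a_j=a_{j-1}/\beta$ for $j\ne k$, and $a_k=a_{k-1}\sigma/(\sigma-\delta)$. We require
$$w\,a_{k+n-1}\le1.\tag{16}$$

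Let $d=1$ and $y_0=1$. Put $y_t^\circ=\sigma$ on $\{J_t=k\}$ and $y_t^\circ=1$ elsewhere, and let $x_t^\circ=y_t^\circ-\delta$. Write inputs as $x_t=h_tx_t^\circ$. The set $Z_{t+1}$ is defined by
$$0\le h_t\le1,\qquad0\le y_{t+1}\le\begin{cases}h_t\,y_{t+1}^\circ,&J_{t+1}\ge1,\\1,&J_{t+1}\le0.\end{cases}$$
The functional $F_{t+1}$ is the expectation of
$$u_{t+1}=\begin{cases}-h_t,&J_t=0,\\ \min\{1,\ h_t/(wa_j)\},&J_t=j\ge k,\\0,&\text{otherwise.}\end{cases}\tag{17}$$
The constraints are pointwise and linear, and they admit both zero and $z^\circ$. The utility is concave and piecewise linear, with oscillation at most $1$ at each $\omega$. The model therefore belongs to $\mathcal M(\delta)$, and it is simple if $\mathcal F_T$ is finite.

For a feasible program, the inequalities $x_t\le y_t$ imply $h_t\le a_jh_{t-j}$ on $\{J_t=j\}$, $j\ge0$. A trial begun at date $t$ costs $h_t$ and returns at most $nh_t/w$ if it succeeds. Its expected net return is thus at most $E[h_t(\pi n/w-1);J_t=0]=0$. The zero program has value zero, so $V=0$.

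Next take events $S_t\in\mathcal F_t$ with $S_t\subseteq\{J_t=k\}$, for $t\le T-n$. On $S_t$ put $h_{t+i}=wa_{k+i}$ for $0\le i<n$. Put $h=0$ otherwise, and choose all outputs as large as possible. By (16), this is a program.

It earns $n$ on each $S_t$. It satisfies $y_t\ge x_t$ except on $S_t$, where $y_t=0$ and
$$x_t=(\sigma-\delta)wa_k=\frac n\Lambda,\qquad\Lambda:=\frac{\beta^{k-1}}{\sigma\pi}.$$
Given a price system $p$, choose $S_t=\{J_t=k,\ p_t<\Lambda\}$. Then
$$F^*(p)-V\ge n\sum_{t\le T-n}E\big[(1-p_t/\Lambda)^+;J_t=k\big].\tag{18}$$
Let $\nu$ be the expected number of trials begun at dates $0,\dots,T-n-k$. Then $\sum_{t\le T-n}P(J_t=k)=\pi\nu$, and (18) gives
$$F^*(p)-V\ge w\nu/2\qquad\text{whenever }\|p\|\le\Lambda/2.\tag{19}$$

*2nd step: completion of Theorems 2.1 and 2.2.* Take $k=1$, and let the filtration be generated by independent tosses of a coin with success probability $\pi$. Put $J_0=0$. From $0$ the process moves to $1$ on a success and stays at $0$ otherwise. From $1$ it runs through $2,\dots,n$ and returns to $0$.

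Each positive age has probability at most $\pi$, so $P(J_t=0)\ge1-w$. For $T>n$ we thus have
$$\nu\ge(1-w)(T-n),\qquad\Lambda=\frac1{\sigma\pi},\qquad a_n=\frac\sigma{\sigma-\delta}\,\beta^{1-n}.\tag{20}$$

For Theorem 2.1, fix $\sigma\in(\delta,1]$ and $\kappa\in(0,1)$. Put
$$\pi=\frac1{2\sigma R},\qquad n=\lfloor\kappa\gamma^{-1}\log R\rfloor,\qquad T=n^2.$$
Then $\Lambda=2R$ and $wa_n=O(R^{\kappa-1}\log R)$, so (16) holds for large $R$. By (19) and (20),
$$g(R)\ge\frac{w(1-w)}2\Big(1-\frac1n\Big)=(1+o(1))\frac{\kappa\log R}{4\sigma\gamma R}.$$
Letting $\kappa\uparrow1$ and $\sigma\downarrow\delta$, and combining with (1), proves Theorem 2.1.

For Theorem 2.2(b), put
$$\sigma=2\delta,\qquad n=\lceil N/4\rceil,\qquad\pi=10\epsilon/n.$$
Then $w=10\epsilon\le1/40$ and $n\le T/2$. Since $\gamma\le2\delta$, we have $\beta^{1-n}\le\epsilon^{-1/2}$. Hence $wa_n\le20\sqrt\epsilon\le1$, which is (16). If $\|p\|\le\Lambda/2$, then (19) and (20) give
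$$F^*(p)-V\ge w(1-w)T/4>2\epsilon T.$$
Finally, $\Lambda/2=n/(40\epsilon\delta)\ge N/(160\epsilon\delta)$.

*3rd step: proof of Theorem 2.3(b).* Choose a cycle of length $l$ and probability $\rho^l$, starting at a state $i_0$. Let $k$ be a multiple of $l$. A trial begins whenever the chain is at $i_0$ and no earlier trial is alive. It dies as soon as one of its first $k$ transitions deviates from the repeated cycle. Otherwise it lives through age $k+n-1$. Thus $\pi=\rho^k$.

Take $\sigma=1$, so that $a_j=\beta^{-j}$ and $\Lambda=\beta^{k-1}\rho^{-k}$. Let $k$ be the least positive multiple of $l$ with $\Lambda\ge2R$. For large $R$, the number $k$ lies between two constant multiples of $\log R$, and (2) gives $\pi=(\beta\Lambda)^{-q}\ge cR^{-q}$.

Fix $\kappa>0$ with $\rho<\beta^{1+\kappa}$ and put $n=\lfloor\kappa k\rfloor$. Then
$$wa_{k+n-1}\le\kappa k\,(\rho\beta^{-1-\kappa})^k\to0,$$
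so (16) holds for large $R$.

The conditional expected lifetime of a trial is at most $l/(1-\rho^l)+\pi n$, and $\pi n\le1$. The mean hitting times of $i_0$ are bounded. Hence the starting date $\tau_m$ of the $m$th trial satisfies $E\tau_m\le Km$, where $K$ depends only on the transition matrix.

Let $T\ge\max\{2(k+n),4K\}$ and $m=\lfloor T/(4K)\rfloor$. Markov's inequality gives $P(\tau_m\le T/2)\ge1/2$. Therefore $\nu\ge m/2\ge T/(16K)$, and by (19),
$$g(R)\ge\frac{\pi n}{32K}\ge cR^{-q}\log R.$$

Now let $p$ be a multiplier. Fix $j\in\{l,2l,\dots,k\}$, a date $t$ with $0\le t-j\le T-n-k$, and an event $S\in\mathcal F_t$ contained in $\{J_t=j\}$. On $S$, starting at date $t$, use $h=wa_i$ at each age $i\ge j$ that the trial reaches. Use $h=0$ otherwise, and take maximal outputs.

The conditional expected reward on $S$ is $n\rho^{k-j}=w\rho^{-j}$. The only deficit occurs at date $t$ and equals $w\beta^{1-j}$. Since $L(z,p)\le V=0$ for every choice of $S$,
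$$p_t\ge\beta^{j-1}\rho^{-j}\quad\text{on }\{J_t=j\}.$$
For each $j$, the probabilities of these events sum to $\rho^j\nu$ over the dates considered. Taking $j=k$ gives $\sum_tP(p_t>R)\ge\pi\nu\ge cTR^{-q}$. Summing over $j$ and using (2) gives
$$\sum_tEp_t^q\ge\nu\sum_j\rho^j(\beta/\rho)^{jq}=\frac{\nu k}l\ge cT\log R.$$

*4th step: proof of Theorem 2.4.* Since $r>q$, we can choose $\mu\in(1,\beta/\rho)$ with $\rho\mu^r>1$. Put $m_t=\mu$ if $s_t=1$, and $m_t=(\beta-\rho\mu)/(1-\rho)$ otherwise. Then $m_t>0$ and $E_{t-1}m_t=\beta$.

Let $\mathcal F_0$ be trivial and $y_0=1$. Define $Z_t$ and $F_t$ by
$$x_{t-1}=b_{t-1}+E_{t-1}(m_ty_t),\qquad0\le b_{t-1}\le1,\quad0\le y_t\le1,\qquad F_t=Eb_{t-1}.$$
Thus the input is divided between consumption $b_{t-1}$ and state-contingent production. The model lies in $\mathcal M(\delta)$, with $x_t^\circ=\beta$ and $y_t^\circ=1$. Its Lagrangian is
$$L(z,p)=p_0+\sum_{t=1}^TE\big[(1-p_{t-1})b_{t-1}+(p_t-m_tp_{t-1})y_t\big].$$

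Let $p$ be a multiplier and $z$ an optimal program, which exists by compactness. Then $z$ maximizes $L(\cdot,p)$, so
$$b_t<1\Rightarrow p_t\ge1,\qquad y_t<1\Rightarrow p_t\le m_tp_{t-1},\qquad y_t>0\Rightarrow p_t\ge m_tp_{t-1}.$$

Let $1\le t<T$. On $\{y_t=0\}$, feasibility forces $b_t$ and all later consumption and output to vanish. On this event, therefore, $1\le p_{T-1}\le p_tm_{t+1}\cdots m_{T-1}$. Applying $E_t$ gives $p_t\ge\beta^{t+1-T}$ there. Consequently,
$$p_t\ge\min\{m_tp_{t-1},\ \beta^{t+1-T}\},\qquad1\le t<T.$$
Also $p_0\ge1$. Otherwise $b_0=1$ and $y_1=0$, which would give $1\le Ep_1\le\beta p_0<1$.

By induction, $p_t\ge\min\{\mu^t,\beta^{t+1-T}\}$ on the event $\{s_1=\dots=s_t=1\}$. For $t=\lfloor\gamma(T-1)/(\gamma+\log\mu)\rfloor$ this minimum equals $\mu^t$. Hence $Ep_t^r\ge(\rho\mu^r)^t$, which grows exponentially in $T$. ∎

## 5. Proof of Theorem 2.5

We use the inequalities $\varphi(s)\ge s$ for $s\le1$ and $\varphi(as)\le a\varphi(s)$ for $a\ge1$. Note that $\ell\le\log R$ and that $\ell\to\infty$ as $R\to\infty$.

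*1st step: the upper bound.* Let $p$ be a multiplier. The proofs of (4) and (10) apply unchanged, with $\varphi(P(\Gamma))$ and $\varphi(P(\Gamma_t))$ in place of $P(\Gamma)$ and $P(\Gamma_t)$. Summing (4) with $\lambda=1$ and $\Gamma=\Omega$ again gives (7).

Fix $H\in\mathcal F_s$ with $P(H)>0$. For $t\ge s$ define the numbers
$$U_t=\frac{E[W_t(1);H]}{\varphi(P(H))},\qquad Q_t=\frac{E[|p_t|;H]}{\varphi(P(H))}.$$
They satisfy $|U_t|\le Q_t$, $U_T=0$ and $U_t+\delta Q_t\le1+U_{t+1}$. These are the only relations used in deriving (9), so the same argument gives
$$E[|p_{s+n}|;H]\le\delta^{-1}\beta^nE[|p_s|;H]+4\delta^{-2}\varphi(P(H)).$$

Use the bites (11) with $\theta=1$ and $n=\lceil\ell/\gamma\rceil$. The resulting price system is bounded by $R$. By (7), the average of $P(H_s)$ over $s$ is at most $1/(\delta R)$. The modified inequality (10), together with (7) and Jensen's inequality, yields
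$$g(R)\le\varphi\Big(\frac n{\delta R}\Big)+\frac{\beta^n}{\delta^2}+\frac4{\delta^2}\,\varphi\Big(\frac1{\delta R}\Big).$$
Since $\beta^n\le\varphi(1/R)$, the right side is at most $C\varphi(\ell/R)$ once $\ell\ge1$.

*2nd step: the lower bound.* Use the coin-tossing model of Section 4 with
$$k=1,\qquad\sigma=1,\qquad\pi=\frac1{4R},\qquad n=\Big\lfloor\frac\ell{2\gamma}\Big\rfloor,\qquad T=2n,$$
but now put $w=\varphi(\pi n)$. Multiply the first line of (17) by $1/2$ and the second by $w/(2\pi n)$. For large $R$ we have $\pi n\le1/2$ and $w\beta^{-n}\le n\exp(-\ell/2)\le1$, so (16) holds.

Since $P(J_t\ge1)\le\pi n$, a change on an event $\Gamma$ alters $F_{t+1}$ by at most
$$\frac12P(\Gamma)+\frac{\varphi(\pi n)}{2\pi n}\min\{P(\Gamma),\pi n\}\le\varphi(P(\Gamma)).$$
The model therefore belongs to $\mathcal M_\varphi(\delta)$. In a feasible program, a trial begun at $t$ costs $h_t/2$ and has conditional expected return at most $h_t/2$. Thus $V=0$.

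Take the program used for (18), with $S_t=\{J_t=1\}$. On each $S_t$ it earns $w/(2\pi)=2Rw$ and has deficit $w$. Also $\sum_{t\le T-n}P(S_t)\ge\pi(1-\pi n)(T-n)\ge\pi T/4$. Hence
$$g(R)\ge\frac{Rw\pi}4=\frac1{16}\,\varphi\Big(\frac n{4R}\Big)\ge c\,\varphi(\ell/R).$$
This proves the theorem. ∎

**Remark 5.1.** The extremal models in Theorem 2.1 must vary with $R$. For a fixed model, (10) with the permanent bites $\Gamma_t=\{\max_{s\le t}|p_s|>R\}$ gives $g(R)=o(1/R)$. The logarithm is an effect of long horizons: it measures the time needed to recover from a shortage. We have not determined the leading constant in Theorem 2.3, or the exact order of the gap in the borderline case $\rho=\beta$.
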